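# The sparse data problem for densities of mixed data: exact minimax regret for any number of cells

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the density of a random vector with $p$ continuous components and a discrete component whose unordered values form $r$ cells. An estimator is judged by its regret: its excess Kullback–Leibler risk over the best estimator that knows the density up to a relabelling of the cells. Suppose the conditional densities are periodic and bounded below, with square roots in a known Sobolev ball of order $\beta>p/2$. We find the asymptotic minimax regret, constant included, for every growth rate of $r$. The frequency approach is optimal while the mean cell count $n/r$ exceeds an explicit multiple of $(\log n)^{1+2\beta/p}$. Below a second explicit multiple the regret stops growing and is asymptotic to $C_*(\log n)^{-2\beta/p}$, however many cells there are. In contrast, the usual product kernel estimators, with one nominal variable and a nonnegative kernel, have worst case regret bounded away from zero for every choice of bandwidths.

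**MSC 2020 subject classifications:** Primary 62G07, 62C20; secondary 62C12, 62C25.

**Keywords and phrases:** Mixed data, sparse cells, kernel estimators, cross-validation, empirical Bayes, Pinsker's constant.

## 1. Introduction

The oldest way to estimate the density of mixed data is the frequency approach. It sorts the observations into cells according to their discrete part and treats each cell by itself. This fails when the cells are many and each holds few observations, which is known as the sparse data problem. The usual remedy is to smooth across cells with the kernel of Aitchison and Aitken [1], as in Li and Racine [13] and Hall, Racine and Li [5]. Mason and Swanepoel [15] proved that the resulting estimators are consistent uniformly in their bandwidths.

In that theory the set of cells is fixed as the sample size $n$ grows, so every cell is eventually well populated. It leaves open the question that motivated the estimators. When the cells are sparse, how much can be recovered by borrowing from other cells, and which method recovers it?

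One can answer by assuming structure, such as smoothness across ordered cells (Norets and Pelenis [17]) or a few shared components (Fan, Ke and Shi [2]). We assume no relation between the cells and no bound on their number. Consistency is then impossible, so we compare an estimator with an oracle that knows the true density but must treat the cell labels as mere names. This oracle exploits any similarity among the cells in the best possible way.

The benchmark goes back to Robbins [22] and Hannan and Robbins [9]; see also Greenshtein and Ritov [4] and Polyanskiy and Wu [21]. For purely discrete data it was studied by Orlitsky and Suresh [19] and Valiant and Valiant [25]. Han, Niles-Weed, Shen and Wu [7] showed that, under Poisson sampling, the minimax regret is then $n^{-2/3}\wedge(r/n)$ up to logarithmic factors. With mixed data each cell carries an infinite dimensional parameter, and to our knowledge the regret has not been determined in this case.

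The goal of this paper is to determine it. For densities bounded below whose square roots lie in a periodic Sobolev ball, Theorem 2 gives the first order asymptotics for every growth rate of $r$. Its main consequence is that one procedure comes within $(C_*+o(1))(\log n)^{-2\beta/p}$ of the oracle for all numbers of cells, cell probabilities and conditional densities in the class, and that no procedure achieves a smaller constant. Thus the worst case regret never exceeds, in order, the error of estimating one density from $(\log n)^{1+2\beta/p}$ observations, even if most cells hold a single observation.

The explanation is as follows. If the data in a cell carry less than $\log n$ nats of information about its density, the oracle can be imitated by a rule chosen by likelihood cross-validation. If they carry more, the oracle may recognize the cell outright, but a kernel estimator is then already accurate. Balancing the two cases leads to a family of kernels that contains Pinsker's [20]. Our procedure uses the constants that define the class and searches a very large set of rules. We make no claim of adaptivity or computational efficiency.

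Section 2 contains the setup and assumptions. In Section 3 we reduce the problem to conditions on a single cell, and in Section 4 we prove the main theorem. Applications follow in Section 5. Section 6 states the results that we quote, and Section 7 is an appendix with two auxiliary inequalities.

## 2. Notation, a probability construction and assumptions

### 2.1. The setup

Let $(X_i^c,X_i^d)$, $1\le i\le n$, be i.i.d. with values in $\mathbb T\times\{1,\dots,r\}$, where $\mathbb T=[0,1]^p$. Several discrete variables are coded as one by listing their cells. The joint density is
$$\mathbf f(x,k)=\pi_kf_k(x),$$
where $\pi$ is any probability vector and each $f_k$ belongs to a class $\mathcal F$ of densities on $\mathbb T$. Let $\mathcal P_r$ be the set of all such $\mathbf f$.

Write $N_k$ for the number of observations in cell $k$ and $U_k\in\mathbb T^{N_k}$ for their continuous parts. Put $\mu_k=n\pi_k$ and $\gamma_k=\mu_kf_k$. An estimator is a probability density $\hat{\mathbf f}$ computed from $(U_1,\dots,U_r)$.

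For nonnegative functions, or numbers, set
$$D(u,v)=\int\big(u\log(u/v)-u+v\big).$$
For probability densities this is the Kullback–Leibler divergence. We shall use the following elementary facts, in which $f$ is a probability density and $a,b>0$ are constants:
$$D(u,v)\le\int\frac{(u-v)^2}{v},\qquad D\Big(f,\frac{v}{\int v}\Big)\le D(f,v),\tag{2.1}$$
$$D(u,v)\le C\log n\,\|u-v\|_1\quad\text{if }u\le bn\text{ and }v\ge a/n,\tag{2.2}$$
$$\mathbb ED(u,v)=\mathbb ED(u,\mathbb Eu)+D(\mathbb Eu,v)\quad\text{for random }u\text{ and fixed }v.\tag{2.3}$$

An estimator $\tilde{\mathbf f}$ is *equivariant* if for every permutation $\sigma$ of the cells and every $i$,
$$\tilde{\mathbf f}(\cdot,i;U_{\sigma(1)},\dots,U_{\sigma(r)})=\tilde{\mathbf f}(\cdot,\sigma(i);U_1,\dots,U_r).$$
The *oracle risk* $R_n^*(\mathbf f)$ is the infimum of $\mathbb ED(\mathbf f,\tilde{\mathbf f})$ over equivariant estimators. The infimum is taken separately for each $\mathbf f$. Define
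$$\operatorname{Reg}_n(\hat{\mathbf f},r)=\sup_{\mathbf f\in\mathcal P_r}\big\{\mathbb ED(\mathbf f,\hat{\mathbf f})-R^*_n(\mathbf f)\big\},\qquad\mathcal R_{n,r}=\max_{r'\le r}\,\inf_{\hat{\mathbf f}}\operatorname{Reg}_n(\hat{\mathbf f},r'),$$
where the last infimum is over all estimators. Thus $\mathcal R_{n,r}$ is the minimax regret with at most $r$ cells.

### 2.2. A family of kernels

Fix $\beta>p/2$ and $L>0$. For $\kappa\ge0$ and $t\in\mathbb R^p$, let $w(t)\in[0,1]$ solve
$$(1-w)(1-w+\kappa)=(1+\kappa)\min(|t|^{2\beta},1).\tag{2.4}$$
It vanishes for $|t|\ge1$, and $\kappa=0$ gives Pinsker's weights $(1-|t|^\beta)_+$. The integrals
$$W_1=\int w,\qquad W_2=\int w^2,\qquad I=\frac12\int\log\frac1{1-w}$$
are continuous functions of $\kappa$. The difference $W_2-\kappa W_1$ is positive at $\kappa=0$ and negative at $\kappa=1$. Let $\kappa_*\in(0,1)$ be its smallest zero. For $0\le\kappa\le\kappa_*$ and $J>0$ put
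$$m_\kappa(J)=\frac{(1+\kappa)W_1-W_2}{4(1+\kappa)L}J^{2\beta+p},\qquad J_\kappa=\Big(\frac{\log n}{I}\Big)^{1/p},\qquad c_\kappa=\frac{m_\kappa(J_\kappa)}{(\log n)^{1+2\beta/p}}.\tag{2.5}$$
The number $c_\kappa$ does not depend on $n$.

### 2.3. A probability construction

We use two descriptions of the sample. First, given the counts, the $U_k$ are independent with densities $f_k^{\otimes N_k}$. This is the construction of [15, Section 2.3].

Second, the unordered samples $U_k$ have the law of independent Poisson processes with intensities $\gamma_k$, conditioned to have $n$ points in all. The conditioning event has probability at least $1/(3\sqrt n)$.

### 2.4. Assumptions

Section 3 needs only the following condition.

**(F.i)** For some $a,b>0$ and $0<\alpha\le1$, every $f\in\mathcal F$ satisfies $a\le f\le b$ and $|f(x)-f(y)|\le b|x-y|^\alpha$.

Let $\mathcal G$ be the convex class of all densities with these properties. It has an $\eta$-net in $L_1$ whose cardinality has logarithm at most $C\eta^{-p/\alpha}$ [10].

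For the exact constant we regard $\mathbb T$ as a torus. Let $\phi_j$, $j\in\mathbb Z^p$, be the real trigonometric orthonormal basis, with $\phi_0=1$. Put $|u|_\beta^2=\sum_j|j|^{2\beta}(\int u\phi_j)^2$.

**(F.ii)** For some $0<a<1$, $\mathcal F$ is the class of all densities $f\ge a$ with $|\sqrt f\,|_\beta^2\le L$.

Under (F.ii) we write $g=\sqrt f$ and $\theta_j=\int g\phi_j$. Since $\beta>p/2$, condition (F.i) holds. By (M.v) of Section 6, $|f|_\beta$ and $|1/g|_\beta$ are bounded on $\mathcal F$. Hence the coefficients $u_j$ of each of $g$, $f$ and $1/g$ satisfy
$$\sum_{|j|>H}u_j^2\le CH^{-2\beta},\qquad\sum_{|j|>H}|u_j|\le CH^{p/2-\beta}.\tag{2.6}$$

## 3. Technical result

We first show that when $N$ densities have an envelope of mass much smaller than $N$, an oracle that knows them up to order can be imitated with a short list. Part (a) below is the soft covering argument; see Han and Verdú [8]. Part (b) is an elementary relative of the bounds for permutation mixtures of Han and Niles-Weed [6] and Liang and Han [14].

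**Proposition 1.** *Let $e_1,\dots,e_N$ be probability densities on a product space, with average $\bar e$ and with $\int\max_ke_k\le M$. Let $\sigma$ be a uniform random permutation. Given $\sigma$, let the pairs $(U_i',V_i')$ be independent with densities $e_{\sigma(i)}$. Let $e_i^*$ be the conditional density of $V_i'$ given $U'=(U_1',\dots,U_N')$.*

*(a) For each $s\ge1$ there are $k_1,\dots,k_s$ with $\|\bar e-s^{-1}\sum_le_{k_l}\|_1\le\sqrt{M/s}$.*

*(b) For every density $e'$ with positive first marginal,*
$$\sum_i\mathbb E\|e_i^*-e'(\cdot\,|U_i')\|_1\le\sqrt{2NM(1+\log N)}+2N\|\bar e-e'\|_1.$$

*Proof.* Let $\bar e_s$ be the average of $s$ of the densities, drawn at random with or without replacement. Then
$$\mathbb E\int\frac{(\bar e_s-\bar e)^2}{\bar e}\le\frac1s\int\frac{N^{-1}\sum_ke_k^2}{\bar e}\le\frac Ms.\tag{3.7}$$
The Cauchy–Schwarz inequality gives (a).

Let $\Delta$ be the divergence of the joint law of the $N$ pairs from $\bar e^{\otimes N}$. Expand it by the chain rule. By convexity, the $i$th term can only increase if we also condition on $\sigma(1),\dots,\sigma(i-1)$. The $i$th pair then has density $\bar e_{N-i+1}$, the average of the unused densities. So (2.1) and (3.7) give $\Delta\le M(1+\log N)$.

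Now apply the chain rule to $U'$ first and to the $V_i'$ second. Divergence from a product measure is superadditive, so
$$\Delta\ge\sum_i\mathbb ED\big(e_i^*,\bar e(\cdot\,|U_i')\big).$$
Pinsker's inequality and the Cauchy–Schwarz inequality prove (b) for $e'=\bar e$. The general case follows from $\mathbb E\|\bar e(\cdot\,|U_i')-e'(\cdot\,|U_i')\|_1\le2\|\bar e-e'\|_1$. □

### 3.1. The estimator

In this section a quantity is *negligible* if it is $O((\log n)^{-c})$ for every $c$, uniformly in all other variables, including $r$ and $\mathbf f$.

Fix $B\ge1$ and $0<\delta<1$. For each $n$ suppose we are given integers $1\le\underline m\le\bar m+1$ with $\bar m\le(\log n)^B$, and numbers $\psi,\chi\ge0$. Suppose also that for each $m\ge1$ we have a subclass $\mathcal F_m\subset\mathcal F$, a symmetric set $A_m\subset\mathbb T^m$, and a density estimator $\check f_m$ based on $m$ points. We impose the following conditions, where $U$ has density $f^{\otimes m}$.

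**(R.i)** $A_m=\mathbb T^m$ for $m<\underline m$, and $A_m$ is empty for $m>\bar m$.

**(R.ii)** For $m\le\bar m$ there is $q_m\ge0$ with $\int q_m\le1$ such that $P\{f^{\otimes m}(U)>n^{1-\delta}q_m(U)\}$ is negligible for $f\in\mathcal F_m$.

**(R.iii)** For $m\le\bar m$ and $f\in\mathcal F\setminus\mathcal F_m$, $P\{U\in A_m\}$ is negligible.

**(R.iv)** For all $m$ and $f\in\mathcal F$, $\ \mathbb E[D(f,\check f_m)1\{U\notin A_m\}]\le\psi+\chi/(m+1)$.

Let $A$ consist of all the $A_m$ together with the empty sample. Put
$$\bar\mu=\lceil(\log n)^{B+2}\rceil,\qquad s=\lceil n^{1-\delta/2}\rceil,\qquad\eta=e^{-\sqrt{\log n}}.$$
Fix an $\eta$-net $\mathcal G_\eta\subset\mathcal G$ of cardinality $\exp(n^{o(1)})$. A *prototype* is a pair $(\mu',f')$ with $\mu'\in\{1/n,2/n,\dots,\bar\mu\}$ and $f'\in\mathcal G_\eta$.

A *rule* $\rho$ specifies, for each $1\le m\le\bar m$, a list of $s$ prototypes $(\mu_l',f_l')$. To a sample $u\in\mathbb T^m$ it assigns the function
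$$\rho(u)(x)=\frac{\sum_l\mu_l'f_l'(x)\,f_l'^{\otimes m}(u)}{\sum_lf_l'^{\otimes m}(u)}.\tag{3.8}$$
It also specifies a function $\rho(\varnothing)=\mu'f'$ with $\mu'\in\{1,\dots,n\}$ and $f'\in\mathcal G_\eta$. There are at most $\exp(n^{1-\delta/2+o(1)})$ rules, and all their values lie in $[a/n,bn]$.

Let $r_0$ be the number of empty cells. A rule estimates $\gamma_k$ by
$$\hat\gamma_k=\begin{cases}\rho(\varnothing)/r_0,&N_k=0,\\ \rho(U_k),&N_k\ge1,\ U_k\in A,\\ N_k\,\check f_{N_k}(U_k),&U_k\notin A.\end{cases}$$
Choose $\hat\rho$ to minimize the leave-one-out likelihood criterion
$$CV(\rho)=\int\rho(\varnothing)+\sum_{k:N_k\ge1}1_A(U_k)\int\rho(U_k)-\sum_k\sum_{x\in U_k}1_A(U_k\setminus x)\log\rho(U_k\setminus x)(x),\tag{3.9}$$
breaking ties by a fixed ordering of the rules. Our estimator is $\hat{\mathbf f}(x,k)=\hat\gamma_k(x)/\sum_l\int\hat\gamma_l$, computed with $\hat\rho$. It is equivariant.

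### 3.2. Main technical result

**Theorem 1.** *Assume (F.i) and (R.i)–(R.iv). There is a negligible sequence $\nu_n$ such that for all large $n$ and every $r\ge1$,*
$$\operatorname{Reg}_n(\hat{\mathbf f},r)\le\psi+\chi\,\frac rn+\frac1{\underline m}+\nu_n.\tag{3.10}$$

The proof needs a lemma on cross-validation. Put
$$\Gamma=\sum_{k:N_k=0}\gamma_k,\qquad D_0=\sum_{k:N_k=0}D(\gamma_k,\Gamma/r_0),$$
and for each rule define
$$\Lambda(\rho)=D_0+D(\Gamma,\rho(\varnothing))+\sum_{k:N_k\ge1}D(\gamma_k,\hat\gamma_k).$$
By (2.1) and (2.3), $nD(\mathbf f,\hat{\mathbf f})\le\Lambda(\hat\rho)$. Also, by Chernoff's bound,
$$P\{N_k\le\bar m+1\}\le e^{-\bar\mu/8}\quad\text{when }\mu_k>\bar\mu,\tag{3.11}$$
and this bound is smaller than every power of $1/n$.

**Lemma 1.** *Under the assumptions of Theorem 1, $n^{-1}\mathbb E\{\Lambda(\hat\rho)-\min_\rho\Lambda(\rho)\}$ is negligible.*

*Proof.* Up to a term that does not depend on $\rho$, the difference $CV(\rho)-\Lambda(\rho)$ equals $\sum_k\Delta_k(\rho)$, where
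$$\Delta_k(\rho)=1_A(U_k)\int\gamma_k\log\rho(U_k)-\sum_{x\in U_k}1_A(U_k\setminus x)\log\rho(U_k\setminus x)(x).$$
It suffices to show that $n^{-1}\mathbb E\max_\rho|\sum_k\Delta_k(\rho)|$ is negligible. We have
$$|\Delta_k(\rho)|\le C\log n\,(\mu_k+N_k)\,1\{N_k\le\bar m+1\}.$$
By (3.11) we may discard the cells with $\mu_k>\bar\mu$.

Consider the remaining cells in the unconditioned Poisson model. The $\Delta_k(\rho)$ are independent, and they are centered by Mecke's formula (M.i). They are bounded by $C\bar\mu\log n$, and their variances sum to at most $Cn\bar\mu\log^2n$. By Bernstein's inequality, their sum exceeds $n^{1-\delta/8}$ in absolute value with probability at most $\exp(-n^{1-\delta/4-o(1)})$.

A bound of this form survives a union over all rules and multiplication by $3\sqrt n$. So it holds for the maximum over $\rho$ in the original model. Since always $\sum_k|\Delta_k(\rho)|\le Cn\log n$, the lemma follows. □

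*Proof of Theorem 1.* Fix $\mathbf f$ and an equivariant $\tilde{\mathbf f}$ with finite risk. Put $\tilde\gamma_k=n\tilde{\mathbf f}(\cdot,k)$, so that $nD(\mathbf f,\tilde{\mathbf f})=\sum_kD(\gamma_k,\tilde\gamma_k)$. By Lemma 1, it suffices to compare this sum with $\Lambda(\rho)$ for one rule $\rho$, which may depend on $\mathbf f$ and on the data. We treat four groups of cells.

*Empty cells.* Equivariance forces $\tilde\gamma_k$ to be the same for all of them. By (2.3), their total loss under $\tilde{\mathbf f}$ is at least $D_0$. Since $\mathcal G$ is convex, we can choose $\rho(\varnothing)$ with $\|\Gamma-\rho(\varnothing)\|_1\le1+n\eta$. Then $D(\Gamma,\rho(\varnothing))/n$ is negligible by (2.2).

*Cells with $U_k\notin A$.* Here $N_k\ge\underline m$, and
$$D(\gamma_k,\hat\gamma_k)=D(\mu_k,N_k)+\mu_kD(f_k,\check f_{N_k})\le\frac{(N_k-\mu_k)^2}{\underline m}+\mu_kD(f_k,\check f_{N_k}).$$
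We have $\mathbb E(N_k+1)^{-1}\le1/\mu_k$. By (R.iv), the expected total loss of these cells is at most $n/\underline m+n\psi+\chi r$.

*Exceptional cells.* Call a cell with count $m\in[1,\bar m]$ *regular* if
$$\mu_k\le\bar\mu,\qquad f_k\in\mathcal F_m,\qquad f_k^{\otimes m}(U_k)\le n^{1-\delta}q_m(U_k).$$
Consider the nonempty cells that have $U_k\in A$ but are not regular. Under any rule, each has loss at most $C(\mu_k+\bar\mu)\log n$. Those with $\mu_k>\bar\mu$ are handled by (3.11). For the others, condition on the counts. There are at most $n$ nonempty cells, and by (R.ii) and (R.iii) each is exceptional with negligible probability. So the expected total loss is $n$ times a negligible quantity.

*Regular cells.* Fix $m$, and let $S$ be the set of regular cells with count $m$. We may assume that $S$ is nonempty. Condition on the counts, on $S$, and on the samples outside $S$. (Orlitsky and Suresh [19] also compare cells of equal count.) The $U_k$, $k\in S$, are then independent. The density of $U_k$ is $f_k^{\otimes m}$ conditioned on an event whose complement has negligible probability, and it is at most $2n^{1-\delta}q_m$.

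Attach to each $k\in S$ an independent variable $V_k$ with density $\gamma_k/\bar\mu$ on $\mathbb T$ and its remaining mass at an extra point. The densities $e_k$ of the pairs $(U_k,V_k)$ satisfy the hypothesis of Proposition 1 with $M=2(b+1)n^{1-\delta}$ and $N=|S|\le n$.

Choose $k_1,\dots,k_s$ by part (a), and replace each $(\mu_{k_l},f_{k_l})$ by a prototype within $1/n$ and $\eta$ of it. This is our list for count $m$. Let $e'$ be the average of the corresponding $s$ densities, formed without the conditioning. Then $\|\bar e-e'\|_1$ is at most $\sqrt{M/s}+(m+1)\eta+2/n$ plus a negligible term, and hence is negligible. By (3.8), the restriction of $e'(\cdot\,|u)$ to $\mathbb T$ is $\rho(u)/\bar\mu$.

Let $\sigma$ be a uniform permutation of $S$. Put $U_i'=U_{\sigma(i)}$ and $\gamma_i^*=\mathbb E[\gamma_{\sigma(i)}|U']$. By equivariance, $\tilde\gamma_{\sigma(i)}$ is a function of $U'$. Applying (2.3) given $U'$, once to $\rho(U_i')$ and once to $\tilde\gamma_{\sigma(i)}$, we get
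$$\mathbb E\sum_{k\in S}1_A(U_k)\big\{D(\gamma_k,\rho(U_k))-D(\gamma_k,\tilde\gamma_k)\big\}\le\sum_{i\in S}\mathbb ED(\gamma_i^*,\rho(U_i')).$$
The restriction of $e_i^*$ to $\mathbb T$ is $\gamma_i^*/\bar\mu$. By (2.2) and part (b), the right side is at most
$$C\bar\mu\log n\,\Big(\sqrt{2nM(1+\log n)}+2n\|\bar e-e'\|_1\Big).$$
This is $n$ times a negligible quantity, and remains so after summing over $m\le\bar m$.

The losses of $\tilde{\mathbf f}$ that we have not used are nonnegative. Adding the four bounds proves (3.10). □

## 4. The exact minimax regret

**Theorem 2.** *Assume (F.ii), with $\beta>p/2$, and put $C_*=2(1+\kappa_*)L\,I(\kappa_*)^{2\beta/p}$. As $n\to\infty$,*
$$\sup_{r\ge1}\mathcal R_{n,r}\sim C_*(\log n)^{-2\beta/p}.$$
*More precisely, let $r=r_n$ and suppose that $n/\{r(\log n)^{1+2\beta/p}\}\to c\in[0,\infty]$.*

*(a) If $c\le c_{\kappa_*}$, then $\mathcal R_{n,r}\sim C_*(\log n)^{-2\beta/p}$.*

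*(b) If $c=c_\kappa$ for some $\kappa\in[0,\kappa_*]$, then*
$$\mathcal R_{n,r}\sim\frac{W_1(\kappa)}{2I(\kappa)c_\kappa}(\log n)^{-2\beta/p}.$$

*(c) If $c\ge c_0$, then a frequency estimator is asymptotically minimax, and*
$$\mathcal R_{n,r}\sim\frac{W_1(0)}2\Big(\frac{4L}{W_1(0)-W_2(0)}\Big)^{p/(2\beta+p)}\Big(\frac rn\Big)^{2\beta/(2\beta+p)}.$$

Since $c_\kappa$ is continuous in $\kappa$, the three cases cover every $c$. For $r=1$, case (c) is a form of Pinsker's theorem [20]. Working with $\sqrt f$ is suggested by Nussbaum [18].

We need two lemmas. The first concerns a single cell. Let $X_1,\dots,X_m$ be i.i.d. with density $f\in\mathcal F$, law $P$ and empirical measure $P_m$. For a function $u$, let $[u]$ be its truncation to $[a,b]$, and put $\langle u\rangle=[u]/\int[u]$. Put
$$\tilde f_H=\sum_{|j|\le H}(P_m\phi_j)\phi_j.$$
Let $f_m^\circ=\langle\tilde f_H\rangle$ with $H=m^{1/(2\beta+p)}$, and let $f_0^\circ=1$. By (2.1) and (2.6),
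$$\mathbb ED(f,f_m^\circ)\le C_0(m+1)^{-2\beta/(2\beta+p)}.\tag{4.12}$$

Now fix $\kappa\in[0,\kappa_*]$ and $K\ge1$. Let $J\to\infty$, and let $m/J^{2\beta+p}$ stay in a fixed compact subset of $(0,\infty)$. Put
$$\epsilon=J^{-\beta},\qquad w_j=w(j/J),\qquad\mathcal J=\{j:|j|\le KJ\},\qquad\mathcal E(f)=\sum_j(1-w_j)\theta_j^2.$$
Note that $m\epsilon^2\asymp J^p$ and $J^p/\sqrt m\asymp J^{p/2-\beta}\to0$. Equation (2.4) and (F.ii) give the basic inequality
$$\sum_j(1-w_j)^2\theta_j^2+\kappa\,\mathcal E(f)\le(1+\kappa)L\epsilon^2.\tag{4.13}$$
With $H=J\log J$ define
$$y_j=\int\phi_j\sqrt{(\tilde f_H)_+},\qquad\hat g=\sum_jw_jy_j\phi_j,\qquad\hat{\mathcal E}=\sum_{j\in\mathcal J}(1-w_j)\Big(y_j^2-\frac1{4m}\Big).$$
Thus $\hat g$ is a kernel estimator of $\sqrt f$ with bandwidth $1/J$.

**Lemma 2.** *Assume (F.ii). The following statements hold outside an event of probability $O(J^{-c})$ for every $c$, uniformly in $f$ and $m$.*

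*(i) $D(f,\langle\hat g^2\rangle)\le2\sum_j(1-w_j)^2\theta_j^2+W_2J^p/(2m)+o(\epsilon^2)$.*

*(ii) If $\kappa>0$, then $|\hat{\mathcal E}-\mathcal E(f)|\le LK^{-2\beta}\epsilon^2+o(\epsilon^2)$.*

*(iii) If $\kappa>0$, there is $q_m\ge0$ with $\int q_m\le1$, not depending on $f$, such that*
$$\log\frac{f^{\otimes m}}{q_m}(X_1,\dots,X_m)\le IJ^p-\frac{W_1J^p}2+2m\,\mathcal E(f)+o(J^p).$$

*Proof.* All bounds below hold outside an event of the stated probability. By Hoeffding's inequality we may assume that
$$|(P_m-P)h|\le\|h\|_\infty\log J/\sqrt m\tag{4.14}$$
for any prescribed family of polynomially many (in $J$) functions $h$.

Put $\xi_j=\sqrt m(P_m-P)(\phi_j/g)$ for $j\in\mathcal J$. This vector has covariances $1\{j=l\}-\theta_j\theta_l$. Lemma 4 of the appendix, with $t=\log^2J$, shows that for prescribed $d_j\in[0,1]$ and prescribed $z$ with $\|z\|=O(J^{p/2})$,
$$\sum d_j\xi_j^2=\sum d_j+o(J^p),\qquad\sum z_j\xi_j=o(J^p).\tag{4.15}$$

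We claim that
$$\sum_{j\in\mathcal J}\Big(y_j-\theta_j-\frac{\xi_j}{2\sqrt m}\Big)^2=o(\epsilon^2).\tag{4.16}$$
By (4.14) and (2.6),
$$\|\tilde f_H-f\|_2\le\epsilon(\log J)^C,\qquad\|\tilde f_H-f\|_\infty\le J^{p/2-\beta}(\log J)^C.$$
Hence $\sqrt{\tilde f_H}-g=(\tilde f_H-f)/(2g)+o(\epsilon)$ in $L_2$. Let $S_H$ be the projection on the frequencies $|j|\le H$. Then $\|S_Hf-f\|_2=o(\epsilon)$, and
$$\int\phi_j\frac{\tilde f_H-S_Hf}{2g}=\frac12(P_m-P)S_H(\phi_j/g).$$
By (2.6) for $1/g$, we have $\|S_H(\phi_j/g)-\phi_j/g\|_\infty\le CJ^{p/2-\beta}$ on $\mathcal J$. So by (4.14) the last display differs from $\xi_j/(2\sqrt m)$ by at most $CJ^{p/2-\beta}\log J/\sqrt m$. Squaring and summing over $\mathcal J$ gives (4.16).

From (4.13), (4.15) and (4.16),
$$\|\hat g-g\|_2^2=\sum_j(1-w_j)^2\theta_j^2+\frac{W_2J^p}{4m}+o(\epsilon^2).$$
With (2.6) this gives $\|\hat g-g\|_\infty\le CJ^{p/2}\epsilon\to0$. Therefore
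$$D(f,\langle\hat g^2\rangle)\le D(f,[\hat g^2])\le(2+o(1))\|\hat g-g\|_2^2,$$
which proves (i).

If $\kappa>0$, then $\mathcal E(f)=O(\epsilon^2)$ by (4.13). The same three relations give $\hat{\mathcal E}=\sum_{\mathcal J}(1-w_j)\theta_j^2+o(\epsilon^2)$. The omitted terms sum to at most $L(KJ)^{-2\beta}$, which proves (ii).

For (iii), put $s_j=w_j/(1-w_j)$ for $j\ne0$. Let $\Pi$ be the law of $g'=\sum_jt_j\phi_j$, where the $t_j$ are independent, $t_0$ is uniform on $[0,2]$, and $2\sqrt m\,t_j\sim N(0,s_j)$ for $j\ne0$. Define
$$q_m(x_1,\dots,x_m)=\int e^{-m(\|g'\|_2^2-1)}\prod_ig'(x_i)^2\,\Pi(dg').$$
Since $x\le e^{x-1}$, we have $\int q_m\le1$.

Write $v=g'-g=\sum_{\mathcal J}v_j\phi_j+v_*$, where $v_*=-\sum_{j\notin\mathcal J}\theta_j\phi_j$ does not depend on $g'$. Suppose that $\|v\|_2\le C_1\epsilon$, for a constant $C_1$ chosen below. Then $\sum_{\mathcal J}|v_j|+\|v_*\|_\infty\le CJ^{p/2}\epsilon\to0$.

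Apply (4.14) to $h_1h_2/f$, where $h_1,h_2$ range over $v_*$ and the $\phi_j$, $j\in\mathcal J$. This gives, simultaneously for all such $v$,
$$P_m(v^2/f)=\|v\|_2^2+O\big(J^p\epsilon^2\log J/\sqrt m\big)=\|v\|_2^2+o(\epsilon^2).$$
Also $m(P_m-P)(v_*/g)=o(J^p)$ by Bernstein's inequality, since its variance is $O(J^p)$ and its summands are bounded. So the logarithm of the integrand of $q_m/f^{\otimes m}$ at the sample is
$$2mP_m\log\Big(1+\frac vg\Big)-2m\int vg-m\|v\|_2^2=2\sqrt m\sum_{\mathcal J}v_j\xi_j-2m\|v\|_2^2+o(J^p).\tag{4.17}$$

We integrate the exponential of the main term of (4.17) against $\Pi$, at first ignoring the restriction on $\|v\|_2$. We keep only $t_0\in[\theta_0,\theta_0+1/m]$, and this coordinate contributes $O(\log m)$ to the logarithm. Put $\vartheta_j=2\sqrt m\,\theta_j$. A Gaussian integral shows that each nonzero $j\in\mathcal J$ contributes
$$\tfrac12\log(1-w_j)+\tfrac12w_j\xi_j^2-(1-w_j)\vartheta_j\xi_j-\tfrac12(1-w_j)\vartheta_j^2.$$
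Each $j\notin\mathcal J$ contributes $-\vartheta_j^2/2$. By (4.13) and (4.15), the total is
$$-IJ^p+W_1J^p/2-2m\,\mathcal E(f)+o(J^p).$$

Under the normalized integrand, $2\sqrt m\,v_j\sim N(w_j\xi_j-(1-w_j)\vartheta_j,\,w_j)$ for nonzero $j\in\mathcal J$. So the mean of $\|v\|_2^2$ is $O(\epsilon^2)$. For $C_1$ large, the restriction $\|v\|_2\le C_1\epsilon$ retains at least half of the integral. This proves (iii). □

The second lemma is the lower bound. It combines a Pinsker type prior with Shannon's random coding argument. As in Lapidoth [11], a Gaussian decoder is applied to non-Gaussian noise.

**Lemma 3.** *Assume (F.ii), and fix $\kappa\in[0,\kappa_*]$ and $0<\tau<1$. Let $J\to\infty$, and let $m=n/r$ satisfy*
$$(1+\tau)m_\kappa(J)\le m=O(J^{2\beta+p}),\qquad\log r\le(1-\tau)IJ^p.$$
*Then $\inf_{\hat{\mathbf f}}\operatorname{Reg}_n(\hat{\mathbf f},r)\ge(1-o(1))W_1J^p/(2m)$.*

*Proof.* Fix a small $\omega\in(0,\tau)$. All sums over $j$ in this proof run over $\mathcal J_0=\{j:\omega J\le|j|\le(1-\omega)J\}$. On this set $s_j=w_j/(1-w_j)$ is bounded above and below.

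Let $\zeta_j$ be i.i.d. with a smooth, symmetric, compactly supported density. We require that this density be at most $1+\omega$ times the standard normal density, and that its variance and Fisher information be within $\omega$ of 1. A smoothly truncated normal density will do. Put
$$\vartheta_j=\sqrt{s_j}\,\zeta_j,\qquad f_\vartheta=1+m^{-1/2}\sum\vartheta_j\phi_j.$$
The vector $\vartheta$ lies in a box of squared diameter $O(J^p)$. Uniformly on this box, $m^{-1/2}\sum|\vartheta_j|\to0$, and hence
$$D(f_\vartheta,f_{\vartheta'})=(1+o(1))\frac{\|\vartheta-\vartheta'\|^2}{2m}.\tag{4.18}$$

By (2.4), $|j|^{2\beta}s_j=J^{2\beta}w_j(1-w_j+\kappa)/(1+\kappa)$. So Lemma 5 of the appendix and Chebyshev's inequality give
$$|\sqrt{f_\vartheta}\,|_\beta^2=\frac{1+o(1)}{4m}\sum|j|^{2\beta}s_j\zeta_j^2\le(1+\omega+o_P(1))\,L\,\frac{m_\kappa(J)}m.$$
Thus $f_\vartheta\in\mathcal F$ with probability tending to one. Let $\Pi'$ be the law of $\vartheta$ conditioned on this event. Draw $\vartheta^1,\dots,\vartheta^r$ independently from $\Pi'$, and put $\pi_k=1/r$ and $f_k=f_{\vartheta^k}$.

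*The average risk of any estimator.* By the chain rule,
$$D(\mathbf f,\hat{\mathbf f})\ge r^{-1}\sum_kD(f_k,\hat{\mathbf f}(\cdot\,|k)).$$
By (2.3), the average of the $k$th term is minimized by $f_{\hat\vartheta}$, where $\hat\vartheta$ is the posterior mean of $\vartheta^k$. This mean depends only on $U_k$ and lies in the box. Removing the conditioning from the prior therefore changes the average of $\|\hat\vartheta-\vartheta^k\|^2$ by $o(J^p)$.

Given $N_k$, the Fisher information for $\vartheta_j$ is $(1+o(1))N_k/m$. By the van Trees inequality (M.iii) and Jensen's inequality, the mean squared error in coordinate $j$ under the unconditioned prior is at least
$$\frac1{1+o(1)+(1+\omega)/s_j}\ge\frac{(1-o(1))w_j}{1+\omega}.$$
By (4.18), the average risk is at least $(1-o(1))\sum w_j/\{2m(1+\omega)\}$.

*The average oracle risk.* For a sample $U$ put $z_j(U)=m^{-1/2}\sum_{x\in U}\phi_j(x)$, and define
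$$\iota(\vartheta,z)=\frac12\sum\big\{\log(1+s_j)+(1-w_j)z_j^2-(z_j-\vartheta_j)^2\big\}.$$
In cell $k$, use the estimate $f_l/r$, where $l$ maximizes $\iota(\vartheta^l,z(U_k))$. The same map is applied to every cell, so for each fixed $\mathbf f$ this estimator is equivariant. We show that $l=k$ with probability tending to one.

Write $z(U_k)=\vartheta^k+\xi$. Given $\mathbf f$, the vector $\xi$ is a sum of $n$ i.i.d. centered vectors of norm $O((J^p/m)^{1/2})$. Its covariances are $\int\phi_j\phi_{j'}f_k-\vartheta^k_j\vartheta^k_{j'}/n$. So Lemma 4 applies, and it yields
$$\begin{aligned}\iota(\vartheta^k,z(U_k))&=\frac12\sum\big\{\log(1+s_j)+w_j(\zeta_j^2-\xi_j^2)+2(1-w_j)\vartheta_j^k\xi_j\big\}\\&\ge(1-\tau/2)IJ^p\end{aligned}$$
with probability tending to one, provided that $\omega$ is small enough.

If $\vartheta$ has independent $N(0,s_j)$ coordinates, then $\mathbb Ee^{\iota(\vartheta,z)}=1$ for every $z$. Under $\Pi'$ this expectation is therefore at most $2(1+\omega)^{|\mathcal J_0|}$. For $l\ne k$, the vector $\vartheta^l$ is independent of $U_k$. By Markov's inequality, the probability that some $l\ne k$ reaches the level $(1-\tau/2)IJ^p$ is at most
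$$2r(1+\omega)^{|\mathcal J_0|}e^{-(1-\tau/2)IJ^p}.$$
This tends to zero for small $\omega$.

By (4.18), an error costs $O(J^p/m)$. So the average oracle risk is $o(J^p/m)$. Subtract it from the average risk and let $\omega\downarrow0$. □

*Proof of Theorem 2.* Put
$$\psi_0=2(1+\kappa)LJ^{-2\beta},\qquad\chi=(W_2-\kappa W_1)J^p/2\ge0.$$
We first prove that, uniformly in $r$,
$$\mathcal R_{n,r}\le(1+o(1))(\psi_0+\chi r/n)\tag{4.19}$$
in two situations: when $0<\kappa\le\kappa_*$ and $J=J_\kappa$, and when $\kappa=0$ and $J\to\infty$.

*The case $\kappa>0$.* Fix $0<\tau<1/6$, and put $W=W_1J^p$ and $\underline m=\lfloor\kappa W/(4\psi_0)\rfloor$. Let $\bar m>\underline m$ be of order $J^{2\beta+p}$, and so large that the bound in (4.12) is at most $\psi_0$ for $m>\bar m$. Choose the constant $K$ so that $4\bar mLK^{-2\beta}\epsilon^2\le\tau W/2$. Define
$$\mathcal F_m=\{f:4m\,\mathcal E(f)\le(1-\tau)W\}.$$
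For $\underline m\le m\le\bar m$ put
$$A_m=\{4m\hat{\mathcal E}\le(1-2\tau)W\},\qquad\check f_m=\langle\hat g^2\rangle.$$
For the other $m$, define $A_m$ by (R.i) and take $\check f_m=f_m^\circ$. By (4.13), $\mathcal F_m=\mathcal F$ for $m\le\underline m$. Since $J$ is a multiple of a power of $\log n$, the exceptional probabilities in Lemma 2 are negligible.

Let $\underline m\le m\le\bar m$ and $f\in\mathcal F_m$. Outside the exceptional event, Lemma 2(iii) gives
$$\log(f^{\otimes m}/q_m)\le\log n-\tau W/2+o(\log n)\le(1-2\delta)\log n$$
for some $\delta>0$ that does not depend on $n$. For $m<\underline m$, let $q_m$ be a marginal of $q_{\underline m}$. The event $\{f^{\otimes m}>n^{1-\delta}q_m\}$ has $q_m$-measure at most $n^{\delta-1}$. So its intersection with $\{f^{\otimes\underline m}\le n^{1-2\delta}q_{\underline m}\}$ has probability at most $n^{-\delta}$. This verifies (R.ii).

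For $\underline m\le m\le\bar m$, Lemma 2(ii) gives $4m|\hat{\mathcal E}-\mathcal E(f)|<\tau W$ outside an event of negligible probability. This verifies (R.iii). It also shows that $U\notin A_m$ has negligible probability when $4m\,\mathcal E(f)\le(1-3\tau)W$.

In the opposite case, $W/(4m)<\mathcal E(f)/(1-3\tau)$. Then Lemma 2(i) and (4.13) give, outside the exceptional event,
$$D(f,\check f_m)\le2\sum_j(1-w_j)^2\theta_j^2+\frac{\kappa W}{2m}+\frac\chi m+o(\epsilon^2)\le\frac{\psi_0}{1-3\tau}+\frac\chi{m+1}+o(\epsilon^2).$$
The loss is always bounded, so (R.iv) holds with $\psi=(1+o(1))\psi_0/(1-3\tau)$. Since $1/\underline m=o(\psi_0)$, Theorem 1 gives (4.19) on letting $\tau\downarrow0$ slowly with $n$.

*The case $\kappa=0$.* Let $\check f_m=\langle\hat g^2\rangle$ when $m/J^{2\beta+p}\in[C^{-1},C]$, and let $\check f_m=f_m^\circ$ otherwise. For $C$ large, Lemma 2(i), (4.12) and (4.13) give
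$$\mathbb ED(f,\check f_m)\le(1+o(1))\{\psi_0+\chi/(m+1)\}\quad\text{for all }m\ge0.$$
Use the frequency estimator $\hat\pi_k\check f_{N_k}$, with $\hat\pi_k=(N_k+1)/(n+r)$. We have $\mathbb E(N_k+1)^{-1}\le1/\{(n+1)\pi_k\}$, so
$$\mathbb ED(\pi,\hat\pi)\le\log\mathbb E\sum_k\pi_k^2/\hat\pi_k\le r/n=o(\chi r/n).$$
The chain rule now bounds the risk itself by the right side of (4.19).

*Matching the bounds.* Take $(\kappa,J)=(\kappa_*,J_{\kappa_*})$ in case (a) and $(\kappa,J)=(\kappa,J_\kappa)$ in case (b). In case (c) take $\kappa=0$, with $J$ defined by $m_0(J)=n/r$. In each case the asserted value of the regret is
$$V=\frac{W_1J^p}{2m_\kappa(J)}=\psi_0+\frac\chi{m_\kappa(J)}.$$
In case (a) we have $\chi=0$, and in the other cases $n/r\sim m_\kappa(J)$. So (4.19) gives $\mathcal R_{n,r}\le(1+o(1))V$. With $\kappa=\kappa_*$ it also gives the upper bound for $\sup_r\mathcal R_{n,r}$.

In every case $n/r\le(1+o(1))m_\kappa(J)$ and $\log n\le(1+o(1))IJ^p$. Fix a small $\tau>0$. If $m_\kappa(J)\le\sqrt n$, put
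$$J'=(1+\tau)J,\qquad r'=\Big\lfloor\frac n{(1+\tau)m_\kappa(J')}\Big\rfloor\le r.$$
Otherwise we are in case (c) and $J$ exceeds a power of $n$; then put $J'=J/(1+\tau)$ and $r'=r$. In both situations Lemma 3 applies to $(J',r')$, with $\tau/2$ in place of $\tau$. It gives
$$\mathcal R_{n,r}\ge(1-o(1))(1+\tau)^{-2\beta-p}V.$$
Let $\tau\downarrow0$. The lower bound for $\sup_r\mathcal R_{n,r}$ follows from case (a) with $r=n$. □

**Remark 1.** For $p=\beta=1$ one has $c_0=1/(12L)$. Numerically, $\kappa_*\approx0.75$, $c_{\kappa_*}\approx0.044/L$ and $C_*\approx8.5L$.

**Remark 2.** The procedure with $\kappa=\kappa_*$ attains $C_*$ for all $r$ at once. If $r$ and $\mathbf f$ are fixed and all $\pi_k>0$, then with probability 1 it eventually equals the ordinary frequency estimator $(N_k/n)f_{N_k}^\circ$.

## 5. Applications

### 5.1. Product kernel estimators

For one nominal variable, the estimators of [13] and [15] are
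$$\hat{\mathbf f}_{h,\lambda}(x,k)=\frac1n\sum_iK_h(x,X_i^c)\Big\{(1-\lambda)1\{X_i^d=k\}+\frac\lambda r\Big\},\qquad0\le\lambda\le1,$$
where we have rescaled the Aitchison–Aitken parameter. Assume that each $K_h(\cdot,z)$ is a probability density on $\mathbb T$.

**Proposition 2.** *Let $\mathcal F$ satisfy (F.i) and contain two distinct densities. There is $c>0$ with the following property. For all large $n$ there are $r\le n$ and $\mathbf f\in\mathcal P_r$ such that*
$$\mathbb ED(\mathbf f,\hat{\mathbf f}_{h,\lambda})-R_n^*(\mathbf f)\ge c$$
*for every choice of $(h,\lambda)$, even one that depends on the data and on $\mathbf f$.*

*Proof.* Fix a large $m$, and take $r=2\lfloor n/(2m)\rfloor$ equally likely cells. Give half of them the density $f_+$ and half the density $f_-\ne f_+$. A likelihood ratio test in each cell shows that $R_n^*(\mathbf f)\le Ce^{-c_1m}$.

Put $d=\|f_+-f_-\|_1/2$ and $Z=\sum_k|N_k/n-1/r|\le2$. Comparing cell probabilities gives $\|\hat{\mathbf f}_{h,\lambda}-\mathbf f\|_1\ge(1-\lambda)Z$. Also, $\hat{\mathbf f}_{h,\lambda}$ is within $2(1-\lambda)$ of a density that does not depend on $k$. Hence $\|\hat{\mathbf f}_{h,\lambda}-\mathbf f\|_1\ge d-2(1-\lambda)$.

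Together these bounds give $\|\hat{\mathbf f}_{h,\lambda}-\mathbf f\|_1\ge dZ/4$ for all $(h,\lambda)$. Since $\mathbb EZ\ge c_2/\sqrt m$, Pinsker's inequality shows that the risk is at least $c_3/m$. Choose $m$ with $c_3/m>Ce^{-c_1m}$. □

### 5.2. Conditional densities

**Corollary 1.** *Theorem 2 remains true if the loss is replaced by $\sum_k\pi_kD(f_k,\hat{\mathbf f}(\cdot\,|k))$, both for the estimator and for the oracle.*

*Proof.* The joint loss is this loss plus $D(\pi,\hat\pi)$. The oracle can minimize the two parts separately, so the joint excess risk is the sum of the two excess risks. For an equivariant estimator both are nonnegative. Our estimators are equivariant, so the upper bounds carry over. The proof of Lemma 3 already bounds the conditional loss from below. □

### 5.3. Other classes of densities

The next bound needs neither periodicity nor the condition $\beta>p/2$.

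**Corollary 2.** *Let $\mathcal F$ satisfy (F.i). Suppose it is covered by at most $\sqrt n$ balls in $L_2$ with centers in $\mathcal F$ and radius $\eta_n$, where $(\log n)^{-B}\le\eta_n\le1$ for some $B$. Then $\sup_r\mathcal R_{n,r}=O(\eta_n^2)$.*

*Proof.* Take $\bar m=\lfloor a\log n/(8\eta_n^2)\rfloor$, $\underline m=\bar m+1$ and $\mathcal F_m=\mathcal F$. Let $q_m$ be the uniform mixture of $f'^{\otimes m}$ over the centers $f'$. For $m\le\bar m$ and the center $f'$ nearest to $f$,
$$\mathbb E\big[f^{\otimes m}(U)/f'^{\otimes m}(U)\big]\le(1+\eta_n^2/a)^m\le n^{1/8}.$$
Markov's inequality gives (R.ii) with $\delta=1/4$, and (R.iii) is vacuous. By (M.iv), condition (R.iv) holds with $\psi=O(\eta_n^2)$ and $\chi=0$. Apply Theorem 1. □

For densities bounded below in a Hölder ball of any order $\beta>0$ on the cube, the entropy bounds of [10] give $\sup_r\mathcal R_{n,r}=O((\log n)^{-2\beta/p})$.

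**Remark 3.** Our oracle ignores any structure in the cell labels. With several discrete variables, an estimator that uses the product structure may beat it at particular densities. One might therefore prefer an oracle that is equivariant only under relabelling of each variable separately.

In general no estimator can compete with that oracle. Take a table with about $\sqrt n$ rows and $\sqrt n$ columns and equally likely cells. Give each cell the density $f_+$ or $f_-$ independently at random. A positive fraction of the cells is empty, so every estimator has average risk bounded away from zero. But the orbit of $\mathbf f$ has only $\exp(O(\sqrt n\log n))$ elements. By (M.iv), the risk of that oracle is $O(n^{-1/2}\log n)$.

## 6. Material from the literature

Besides classical inequalities, we have used the following results.

**(M.i)** *Mecke's formula* [12, Theorem 4.1]. If $U$ is a Poisson process with integrable intensity $\gamma$ and $h$ is bounded and measurable, then
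$$\mathbb E\sum_{x\in U}h(x,U\setminus x)=\mathbb E\int h(x,U)\gamma(x)\,dx.$$

**(M.ii)** *Talagrand's inequality* [24, 16]. Let $Z=\sup_h|\sum_ih(X_i)|$, where the $X_i$ are i.i.d. and $h$ ranges over a countable class of centered functions with $|h|\le u$ and $\sum_i\mathbb Eh(X_i)^2\le\sigma^2$. For a universal constant $C$ and all $t>0$,
$$P\big\{|Z-\mathbb EZ|>C\sqrt{t(\sigma^2+u\,\mathbb EZ)}+Cut\big\}\le Ce^{-t}.$$

**(M.iii)** *The van Trees inequality* [3]. In a regular parametric model, let the coordinates $\vartheta_j$ have independent, smooth, compactly supported prior densities with Fisher informations $i_j$. If the Fisher information of the data for $\vartheta_j$ is at most $i$, then every estimator satisfies $\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge1/(i+i_j)$.

**(M.iv)** *Progressive mixtures* (Yang and Barron [26]). Given $M$ densities $f'$ and $m$ observations from $f$, average the $m+1$ successive Bayes predictive densities under the uniform prior. This estimator has Kullback–Leibler risk at most $\min_{f'}D(f,f')+\log M/(m+1)$.

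**(M.v)** *Composition* [23, Chapter 5]. If $\beta>p/2$ and $F$ is smooth, then $u\mapsto F(u)$ maps bounded subsets of the Sobolev space $H^\beta$ of the torus to bounded subsets.

## 7. Appendix: Two auxiliary inequalities

**Lemma 4.** *Let $\xi\in\mathbb R^T$ be a sum of i.i.d. centered vectors of norm at most $T^{-1/2}$, and suppose its covariance matrix $\Sigma$ has operator norm at most 2. For fixed $d_j\in[0,1]$, $z\in\mathbb R^T$ and $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$\Big|\sum d_j(\xi_j^2-\Sigma_{jj})\Big|\le Ct(\sqrt T+t),\qquad\Big|\sum z_j\xi_j\Big|\le Ct\|z\|.$$

*Proof.* The second bound is Bernstein's inequality. For the first, put
$$Z=\Big(\sum d_j\xi_j^2\Big)^{1/2}=\sup_{\|v\|\le1}\sum v_j\sqrt{d_j}\,\xi_j.$$
Then $\mathbb EZ\le\sqrt{2T}$. By (M.ii) with $u=T^{-1/2}$ and $\sigma^2=2$, we have $|Z-\mathbb EZ|\le Ct$ with the stated probability. In particular $\operatorname{Var}Z\le C$. Now use
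$$|Z^2-\mathbb EZ^2|\le|Z-\mathbb EZ|\,(Z+\mathbb EZ)+\operatorname{Var}Z.\qquad\square$$

**Lemma 5.** *Let $u$ be a real trigonometric polynomial, and let $\|u\|_A$ be the sum of the moduli of its complex Fourier coefficients. If $\|u\|_A\le1/2$, then*
$$|\sqrt{1+u}-u/2|_\beta\le C\|u\|_A\,|u|_\beta.$$

*Proof.* We have $|j_1+\dots+j_k|^\beta\le k^\beta\sum_l|j_l|^\beta$. Young's convolution inequality therefore gives $|u^k|_\beta\le k^{\beta+1}\|u\|_A^{k-1}|u|_\beta$. The coefficients of the binomial series of $\sqrt{1+u}$ have modulus at most 1. Sum over $k\ge2$. □
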